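# A critical load for exact low-frequency sine-wave generation by semi-quasi-Z-source inverters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-quasi-Z-source inverter is usually driven by a duty cycle computed from its static gain, which makes the output only approximately sinusoidal. We ask whether another duty cycle can remove the distortion altogether. We consider the ideal averaged model in continuous conduction mode, with a linear resistive load $R$, modulation index $0<M<1$, and sufficiently low output frequency $\omega$. The answer is decided by an explicit number $g_c(M)$. If $\sqrt{L_1/C_1}/R<g_c(M)$, an $O(\omega)$ correction of the usual duty cycle gives an exactly sinusoidal steady state in open loop. If $\sqrt{L_1/C_1}/R>g_c(M)$, any input that sustains the exact sine wave forces a peak inductor current of order at least $1/\omega$. The same threshold decides whether the switched model can track the sine wave arbitrarily well under a state bound independent of $\omega$. It is invisible at every order of perturbation theory in $\omega$. The case of equality is left open.

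## I. Introduction

The semi-quasi-Z-source inverter of Cao et al. [1] is a transformerless single-phase inverter with two switches, two inductors and two capacitors. Its static voltage gain takes both signs. The strategy of [1] obtains an alternating output by solving the static gain equation for the duty cycle at each instant.

Haimovich, Middleton and De Nicoló [2] justified this strategy for resistive loads. They showed that trajectories are bounded and forget their initial conditions when the duty cycle stays away from 0 and 1. Later work covers other loads and uncontrolled conduction [3], [4]. These results guarantee convergence to a steady state, but that steady state is distorted because the static gain ignores the circuit dynamics. This raises a question that does not appear to have been studied: is there *any* duty cycle whose steady-state output is exactly the desired sine wave?

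In this paper we answer the question at low frequency, for every resistive load except one critical value. For lighter loads such a duty cycle exists and is close to that of [1]. For heavier loads, exact tracking is incompatible with any fixed duty cycle margin once the frequency is low enough, even with feedback. Slowing the reference down therefore does not make exact tracking possible.

The problem is to find bounded solutions of the zero dynamics. Stable inversion [5] does this near a hyperbolic equilibrium, and for the boost converter the problem reduces to a scalar Abel equation [6]. For the closely related Ćuk converter, [7] avoids the unstable zero dynamics by inverting the input current instead of the output voltage. In our case a pair of zeros crosses the imaginary axis whenever the output changes sign. This leads to the theory of delayed loss of stability [8], [9]. Neishtadt [10] recently determined the maximal delay when it is caused by a fold of the equilibrium at a finite complex time, with distinct eigenvalues throughout the relevant region. Neither hypothesis holds here: the equilibrium is an entire function of time, the eigenvalues collide, and the obstruction lies at complex infinity.

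Our proof continues solutions in complex time using Callot's reliefs [11], as presented by Benoît [12], who also notes that the decisive point may be at infinity. The continuation is organized as a sweep across noncharacteristic curves, as in Holmgren's uniqueness theorem. We then pass to an inner equation, in the manner of [13], and show that it has no admissible solution.

Section II gives the models and the zero dynamics. Sections III and IV state the results for the averaged and switched models, and Section V concludes. The longer proofs are in the Appendix.

**Notation.** The imaginary unit is $\mathrm i$, a prime denotes $d/d\theta$, and $a_+=\max\{a,0\}$. Convolution on $[0,\infty)$ is written $*$.

## II. Semi-quasi-Z-source inverter

### A. Switched and averaged models

In continuous conduction mode, the state $z=(i_{L_1},i_{L_2},v_{C_1},v_{C_2})$ obeys [2]

$$
\begin{aligned}
L_1\dot i_{L_1}&=dV_{\rm in}-(1-d)v_{C_1},&
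L_2\dot i_{L_2}&=d\,v_{C_1}+v_{C_2}-(1-d)V_{\rm in},\\
C_1\dot v_{C_1}&=(1-d)i_{L_1}-d\,i_{L_2},&
C_2\dot v_{C_2}&=-i_{L_2}-v_{C_2}/R .
\end{aligned}\tag{1}
$$

All parameters are positive and fixed. A *trajectory* is a solution of (1) for some measurable input $d$ with values in $[0,1]$. This includes inputs generated by feedback. The switched model is the case $d\in\{0,1\}$.

We use the following consequence of [2, Theorem 1]. For each $0<\varepsilon\le1/2$ there are positive constants $K_\varepsilon,\gamma_\varepsilon,B_\varepsilon$ such that, for every input with values in $[\varepsilon,1-\varepsilon]$, any two corresponding trajectories satisfy

$$
\|z(t)-\hat z(t)\|\le K_\varepsilon e^{-\gamma_\varepsilon(t-t_0)}\|z(t_0)-\hat z(t_0)\|\quad(t\ge t_0),\qquad
\limsup_{t\to\infty}\|z(t)\|<B_\varepsilon. \tag{2}
$$

### B. Inverter operation

Fix $0<M<1$. The desired output and the duty cycle of [1] are

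$$
v^*(t)=MV_{\rm in}\sin\omega t,\qquad d_0(t)=\frac{1-M\sin\omega t}{2-M\sin\omega t}.
$$

A trajectory is *exact* on an interval if $v_{C_2}=v^*$ there. Its *asymptotic error* is $\limsup_{t\to\infty}|v_{C_2}(t)-v^*(t)|$.

### C. Zero dynamics

Let

$$
Z=\sqrt{L_1/C_1},\qquad g=Z/R,\qquad \nu=\omega\sqrt{L_1C_1},\qquad\theta=\omega t-\pi .
$$

On an exact trajectory, the $C_2$ and $L_2$ equations give $Zi_{L_2}/V_{\rm in}=q$ and $d\,(1+v_{C_1}/V_{\rm in})=u$, where

$$
q=gM\sin\theta+\nu\frac{C_2}{C_1}M\cos\theta,\qquad u=1+M\sin\theta+\nu\frac{L_2}{L_1}q' .
$$

We take $\nu$ small enough that $u>0$. Define $x=(J,y)$ by

$$
J=Zi_{L_1}/V_{\rm in}-\nu u',\qquad y=1+v_{C_1}/V_{\rm in}-u .
$$

Then $d=u/(y+u)$, and $d\in[0,1]$ means $y\ge0$. The remaining two equations become

$$
\nu J'=E-y,\qquad \nu(y+u)y'=Jy-P, \tag{3}
$$

where $E=1-\nu^2u''$ and $P=u(q+\nu u')$. Conversely, every solution of (3) with $y\ge0$ gives an exact trajectory.

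At $\nu=0$, the equilibrium of (3) is $x_0(\theta)=(p,1)$, where

$$
w=2+M\sin\theta,\qquad p=g(w-1)(w-2).
$$

This equilibrium corresponds to $d_0$. Its eigenvalues in the fast time $\theta/\nu$ solve

$$
w\lambda^2-p\lambda+1=0 . \tag{4}
$$

It is therefore attracting for $-\pi<\theta<0$ and repelling for $0<\theta<\pi$.

## III. Averaged model: the critical load

Regarding $p$ as a function of $w$, define

$$
A_\pm=g\int_0^{\pi/2}\frac{M\sin\theta\,(1\pm M\sin\theta)}{2\pm M\sin\theta}\,d\theta, \tag{5}
$$

$$
c=\int_2^{2+M}\frac{p-\sqrt{(p^2-4w)_+}}{2w\sqrt{M^2-(w-2)^2}}\,dw
+\int_{2+M}^\infty\frac{\sqrt{(4w-p^2)_+}}{2w\sqrt{(w-2)^2-M^2}}\,dw . \tag{6}
$$

Note that $A_+>A_->0$.

**Lemma 1.** There is a unique $g_c(M)>0$ such that $A_-<c$ for $g<g_c(M)$ and $A_->c$ for $g>g_c(M)$.

*Proof.* The ratio $A_-/g$ does not depend on $g$. After division by $g$, both integrals in (6) are continuous and nonincreasing in $g$. The second decreases strictly while it is positive, and the first does so afterwards. Their sum tends to $\infty$ as $g\to0$ and to $0$ as $g\to\infty$. ∎

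Our main result is the following.

**Theorem 1.** Consider (1) with $0<M<1$ and $g=\sqrt{L_1/C_1}/R$.

a) Let $g<g_c(M)$. For every sufficiently small $\omega>0$ there is a real-analytic, $2\pi/\omega$-periodic duty cycle $d_\omega$, with $\sup|d_\omega-d_0|=O(\omega)$, that has an exact periodic trajectory. This trajectory is bounded uniformly in $\omega$, and every trajectory with input $d_\omega$ converges to it exponentially.

b) Let $g>g_c(M)$. There are $\kappa,\omega_0>0$ such that, for $0<\omega<\omega_0$, every trajectory that is exact on $[0,2\pi/\omega]$ satisfies

$$
\max_{0\le t\le2\pi/\omega}|i_{L_1}(t)|\ge\kappa\,\frac{V_{\rm in}}{\omega L_1}.
$$

The threshold does not involve $L_2$ or $C_2$. Approximate evaluation of (5)–(6), which is not used in the proofs, gives $g_c\approx2.9$ for $M$ near 1 and $g_c\approx1.8/M$ for small $M$.

The intuition is as follows. The attracting and repelling slow solutions of (3) miss each other at $\theta=0$ by roughly $e^{-c/\nu}$. To cancel this mismatch, the state must carry an oscillation through the preceding half period, which near the threshold damps it by roughly $e^{-A_-/\nu}$. A small oscillation suffices only if $A_-<c$.

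Part b) also rules out asymptotic tracking.

**Corollary 1.** Let $g>g_c(M)$ and $B>0$. For every sufficiently small $\omega$ there is $\Delta>0$ such that every trajectory with $\limsup\|z\|<B$ has asymptotic error at least $\Delta$. For fixed $\varepsilon$, the same conclusion holds for all trajectories with $d\in[\varepsilon,1-\varepsilon]$.

*Proof.* Take $\omega<\min\{\omega_0,\kappa V_{\rm in}/(L_1B)\}$. If there were no such $\Delta$, shifts by whole periods would give trajectories on $[0,2\pi/\omega]$, bounded by $B$, whose output errors tend uniformly to zero. Along a subsequence the states converge uniformly and the inputs converge weak-$*$. Since (1) is affine in $d$, the limit is an exact trajectory bounded by $B$. This contradicts Theorem 1b). The last statement follows from (2). ∎

No expansion in powers of $\omega$ detects this obstruction.

**Proposition 1.** For every $g>0$, every $N\ge1$ and all small $\omega$, there is a periodic duty cycle $d_0+O(\omega)$ whose trajectories have asymptotic error $O(\omega^N)$.

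## IV. Switched model: attainable accuracy

Let $\mathcal E(\omega,B)$ be the infimum of the asymptotic error over all trajectories of the switched model with $\limsup\|z\|<B$. The switching frequency is unrestricted.

**Theorem 2.** Let $0<M<1$.

a) If $g<g_c(M)$, there is $B$ such that $\mathcal E(\omega,B)=0$ for all sufficiently small $\omega$. The infimum is approached by open-loop pulse-width modulation (PWM).

b) If $g>g_c(M)$, then for every $B$ we have $\mathcal E(\omega,B)>0$ for all sufficiently small $\omega$.

*Proof.* a) Use PWM with period $2\pi/(n\omega)$ and duty ratios sampled from $d_\omega$. These inputs converge weak-$*$ to $d_\omega$ as $n\to\infty$. Hence the affine solution maps of (1) converge uniformly on $[0,2\pi/\omega]$. By (2), the linear part of the limiting period map has spectral radius less than one. For large $n$ there is therefore a globally attracting periodic trajectory, and it converges uniformly to that of Theorem 1a).

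b) This is a special case of Corollary 1. ∎

## V. Conclusions

For the ideal inverter with a resistive load and $0<M<1$, exact low-frequency sine-wave generation with a fixed duty cycle margin has the critical resistance $\sqrt{L_1/C_1}/g_c(M)$. It is possible above this resistance and impossible below it. The obstruction concerns exactness: by Proposition 1, the unavoidable error is smaller than every power of $\omega$.

We have not decided the case $g=g_c(M)$. Nor do we claim that exact trajectories with large currents exist when $g>g_c(M)$. Parasitic losses and reactive loads are also left for future work.

## Appendix

Throughout, $\nu=\nu_n\to0$, and $x_n=(J,y)$ is a real solution of (3), maximal in $\{y+u>0\}$. Statements about $x_n$ are meant for large $n$.

### A. Behavior in real time

**Lemma 2.** Let $p<0$ on $[\theta_a,\theta_b]$. Suppose that either

1. the points $x_n(\theta_a)$ lie in a compact subset of $\{y\ge0\}$, or
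2. $x_n$ is defined on the interval, with $y\ge0$ and $\max|J|=o(1/\nu)$.

Then $x_n$ is defined on the interval and $x_n\to x_0$ locally uniformly on $(\theta_a,\theta_b]$. The convergence is uniform if $x_n(\theta_a)\to x_0(\theta_a)$. For $p>0$, the same holds with the endpoints exchanged.

*Proof.* Reversing the signs of $\theta$, $J$ and $P$ reduces $p>0$ to $p<0$. Dots denote fast-time derivatives. For the frozen system at $\nu=0$, the function

$$
V=\tfrac12(J-p)^2+\int_1^y\frac{(t-1)(t+u)}{t}\,dt
$$

is proper on $\{y>0\}$ and satisfies $\dot V=p(y-1)^2/y$. Points with $y=0$ enter $\{y>0\}$ immediately. By LaSalle's principle, the exponentially stable equilibrium attracts compact subsets of $\{y\ge0\}$ uniformly. Case 1 is then Tikhonov's theorem [14, Ch. 11], which also allows initial times tending to $\theta_a$.

In case 2, choose constants with $-P_*\le P\le-\gamma<0$. Put $J_*=2P_*+2$ and $\mathcal K=\{|J|\le J_*,\ 0\le y\le3\}$. We may assume $u\le3$ and $|E-1|\le1/4$. Outside $\mathcal K$ there are three regions.

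- If $y\le3$ and $J>J_*$, then $\dot y\ge\gamma/6$. In bounded fast time the solution enters $\mathcal K$ or $\{y>3\}$.
- If $y>3$, then $\dot J\le-1$. The solution leaves within fast time $2\max|J|$. At exit $\dot y\le0$, so $J<0$.
- If $y\le3$ and $J<-J_*$, then $\dot y\le-1/6$ whenever $y\ge1/2$. After a bounded fast time, $y\le1/2$ and $\dot J\ge1/4$ until $\mathcal K$ is reached.

Thus $\mathcal K$ is reached at phase $\theta_a+o(1)$, and case 1 applies. ∎

### B. The relief

Put $v=\sqrt w$ and $\zeta=\rho+\mathrm is=\int_0^\theta d\theta/v$. The half-strip $|\operatorname{Re}\theta|<\pi/2$, $\operatorname{Im}\theta>0$ corresponds to $\operatorname{Im}w>0$. By the Schwarz–Christoffel formula, $\zeta$ maps it onto a rectangle

$$
\mathcal R=\{\rho_-<\rho<\rho_+,\ 0<s<K\}.
$$

The left, bottom, right and top sides correspond to $w$ in $[0,2-M]$, $[2-M,2+M]$, $[2+M,\infty)$ and $(-\infty,0]$, respectively. By reflection, $\theta$ and $v\ne0$ are holomorphic functions of $\zeta$ in $|s|<K$. The phases $\pm\pi$ correspond to $2\rho_\pm$.

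With $\zeta$ as independent variable, the eigenvalues (4) become the roots of

$$
\mu^2-2k\mu+1=0,\qquad k=\frac p{2v}=\frac g2\Big(v^3-3v+\frac2v\Big).
$$

Let $\mathcal C$ be the closure of $\{0<s<K:\ k\in\mathbb R,\ |k|\ge1\}$. Let $b(\rho)$ be the least height of a point of $\mathcal C$ with abscissa $\rho$, or $K$ if there is none. Set $D=\{0\le s<b(\rho)\}$, which is relatively open in the closed upper half-plane.

For $0<s<K$ and off $\mathcal C$, let $\mu$ be the unique root with $\operatorname{Im}\mu<0$. Then $|\mu|<1$ where $\operatorname{Im}k>0$, and $|\mu|>1$ where $\operatorname{Im}k<0$. This root extends continuously to the real points of $D$. The other real points are critical points of $k$, hence isolated.

Integrating along the real axis and then vertically, define on $D\cup\mathbb R$

$$
h=\operatorname{Re}\int_0^\zeta\mu\,d\zeta,\qquad
\tilde h=\operatorname{Re}\int_0^\zeta\mu^{-1}d\zeta,\qquad
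H=h+\tilde h=\operatorname{Re}\int_0^\zeta2k\,d\zeta .
$$

The function $h$ increases strictly with $s$, and $\tilde h$ decreases. Denote their limits at height $b(\rho)$ by $h_{\rm top}(\rho)$ and $\tilde h_{\rm top}(\rho)$, using the real-axis values if $b(\rho)=0$. Then $h_{\rm top}$ is lower semicontinuous. If $h_{\rm top}>a$ on a compact interval, the part of $\{\zeta\in D:h\le a\}$ over that interval is compact.

On the lines $\rho=\rho_\pm$, $k$ is real and $H=A_\pm$. Reflection in these lines conjugates and exchanges the roots, so

$$
h(2\rho_\pm-\bar\zeta)=A_\pm-\tilde h(\zeta). \tag{7}
$$

**Lemma 3.**

a) We have $h(2\rho_+)=A_+$ and $h_{\rm top}(\rho_+)=c$. On $(\rho_+,2\rho_+]$, $h_{\rm top}>c+A_+-A_-$.

b) If $A_-<c$, then $-1<k\le0$ and $h\le A_-$ on $[2\rho_-,0]$, and $h_{\rm top}>c$ on $[2\rho_-,\rho_+)$.

c) If $A_->c$, there is $\rho_L\in(2\rho_-,0)$ with $h(\rho_L)>c$ and $h_{\rm top}>c$ on $[\rho_L,\rho_+)$.

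*Proof.* Write $r=|w|$. In $\mathcal R$,

$$
\operatorname{Im}k=\tfrac g2\operatorname{Im}v\,(2\operatorname{Re}w+r-3-2/r).
$$

Thus $k$ is real in $\mathcal R$ exactly on the arc

$$
\Gamma:\quad 2\operatorname{Re}w=3+2/r-r,\qquad r>r_0=(3+\sqrt{33})/6>\sqrt2 .
$$

It starts at $w=r_0$, where $k$ attains its minimum over $w>0$, and ends at the top right corner. On $\Gamma$,

$$
k=-\tfrac g2(r-2/r)\sqrt{r+3+2/r},
$$

which is negative and decreases strictly to $-\infty$.

We claim that $\rho$ increases along $\Gamma$. We have $dk/d\zeta=\frac{gM}4(3w-3-2/w)\cos\theta$. On $\Gamma$, the factor $3w-3-2/w$ has positive imaginary part and real part

$$
-\frac{(3r^2-3r-2)(r^2-2)}{2r^3}<0 .
$$

Also $\operatorname{Re}w<2$, so $\operatorname{Re}\theta<0$ and $\cos\theta$ lies in the first quadrant. Hence $\operatorname{Re}(dk/d\zeta)<0$, which proves the claim.

Below the graph $\Gamma$ we have $\operatorname{Im}k>0$, so $|\mu|<1$. The arcs $|w|=r$ have $\zeta$-length $O(r^{-1/2})$, so $h$ has a limit at the top right corner from this region. Integration along the bottom and right sides identifies that limit as (6). On the right side $k$ increases, and $h$ is constant once $k\ge1$. Hence $h_{\rm top}(\rho_+)=c$.

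Let $\Gamma_1$ be the terminal subarc of $\Gamma$ where $k\le-1$, and let $T$ be its initial point, with abscissa $\rho_T$. For the values from below, $dh=\mu\,d\rho<0$ along $\Gamma_1$, so $h>c$ there. Along $\Gamma$ we have $dH=2k\,d\rho<0$, and initially $H\le A_-$. Therefore

$$
h>c,\qquad\tilde h<A_--c \tag{8}
$$

on $\Gamma_1$ and at $T$. There are three cases.

*Case 1: $T\in\mathcal R$.* Then $k>-1$ for all $w>0$, and $h,\tilde h$ extend to $\mathcal R\setminus\Gamma_1$. On the top side both roots are imaginary, so $h$ and $\tilde h$ are constant. Moving up from $T$ shows that these constants satisfy (8).

On the left side, $\mathcal C$ is a segment from a point $T_1$ to the top left corner, and $\tilde h$ is constant on it. Near that corner $|\mu^{-1}|<1$, so $\tilde h$ is continuous there. Hence $\tilde h(T_1)<A_--c$. Since $H(T_1)=A_-$, (8) holds at $T_1$.

*Case 2: $T\notin\mathcal R$ and $k>-1$ on $[\rho_-,0]$.* Then $T$ lies on the left side. The roots are real between $T$ and the lowest point of $\mathcal C$ on that side. Thus (8) holds at that lowest point too.

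In Cases 1 and 2, the top values therefore satisfy (8) on all of $[\rho_-,\rho_+)$. By (7), $h_{\rm top}>c$ also on $[2\rho_-,\rho_-)$. On $[2\rho_-,0]$ we have $-1<k\le0$, and $h$ decreases from $A_-$ to $0$. This gives b) and c).

*Case 3: $k\le-1$ somewhere on $[\rho_-,0]$.* Now $T$ is the initial point of $\Gamma$, and $\rho_T<0$. Either $T$ is real, or the roots are real on the vertical segment below it. Hence $h(\rho_T)=h(T)>c$. On $(\rho_T,0)$ we have $k\le\operatorname{Re}\mu\le0$, so

$$
c<h(\rho_T)\le H(\rho_T)/2\le A_-/2 .
$$

Thus b) is vacuous, and c) holds with $\rho_L$ slightly larger than $\rho_T$.

In all three cases $\tilde h_{\rm top}<A_--c$ on $[0,\rho_+)$. The rest of a) follows from (7). ∎

### C. Continuation in complex time

Call $\zeta$ *slow* if it lies in an open rectangle, with sides parallel to the axes and symmetric about the real axis, to which the $x_n$ extend holomorphically and on which $x_n\to x_0$ uniformly. The slow set is open and symmetric, and the continuation to it is single-valued.

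The next lemma is a local form of Callot's argument that allows a double eigenvalue.

**Lemma 4.** Let $\mu_1,\mu_2$ be the roots at a point $\zeta_0$ of the strip $|s|<K$. Let $\tau_1,\tau_2\in\mathbb C$ satisfy $\operatorname{Re}(\mu_j\tau_j)>0$ and $0\notin[\tau_1,\tau_2]$. Suppose that, for some $t_0>0$, continuations of $x_n$ converge to $x_0$ uniformly on compact subsets of

$$
\{\zeta_0+t\tau:\ 0<t\le t_0,\ \tau\in[\tau_1,\tau_2]\}.
$$

Then they continue to a fixed disc about $\zeta_0$ and converge uniformly there.

*Proof.* For $\xi=x-x_0$, write the equation as $\nu\,d\xi/d\zeta=\mathsf L\xi+F(\zeta,\xi,\nu)$, where $\mathsf L$ is constant with eigenvalues $\mu_1,\mu_2$. Here $F(\zeta,0,\nu)=O(\nu)$, and $\partial_\xi F$ vanishes at $(\zeta_0,0,0)$.

If one of $\tau_1,\tau_2$ satisfies both inequalities, replace the other by it and put $\Pi_1=I$, $\Pi_2=0$. Otherwise $\mu_1\ne\mu_2$, and we let $\Pi_1,\Pi_2$ be the spectral projections.

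Let $Q$ be the convex hull of $\tau_1$, $\tau_2$ and a small closed disc about $0$. For some $\gamma>0$,

$$
\operatorname{Re}\big(\mu_j(\tau-\tau_j)\big)\le-\gamma|\tau-\tau_j|\qquad(\tau\in Q).
$$

Put $\zeta_j=\zeta_0+t\tau_j$ and $\xi_n=x_n-x_0$. On $\zeta_0+tQ$ consider

$$
\xi(\zeta)=\sum_{j=1}^2\Big[e^{\mathsf L(\zeta-\zeta_j)/\nu}\Pi_j\xi_n(\zeta_j)
+\frac1\nu\int_{\zeta_j}^\zeta e^{\mathsf L(\zeta-\hat\zeta)/\nu}\Pi_jF(\hat\zeta,\xi(\hat\zeta),\nu)\,d\hat\zeta\Big].
$$

The kernels decay exponentially along the integration segments. The linear integral operators are therefore bounded independently of $\nu$ and $t$.

For a small fixed $t$, the right side is a contraction on a small ball of continuous functions that are holomorphic in the interior. Its fixed point solves the differential equation and tends to $0$. The same equation has a unique small solution on $[\zeta_1,\zeta_2]$, and $\xi_n$ is such a solution by variation of constants. Hence the fixed point continues $\xi_n$. ∎

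Taking $\tau_1=\tau_2=\pm1$ shows that a real point with $p\ne0$ is slow whenever $x_n\to x_0$ uniformly on a real neighborhood of it.

**Lemma 5.** Let $\mathcal I$ be the closed interval with distinct endpoints $\rho_0,\rho_1$, in either order. Suppose $h(\rho_0)>a$ and $h_{\rm top}>a$ on $\mathcal I$. Suppose also that each point of $\mathcal I$ either is slow or satisfies $|k|<1$ and $(\rho_1-\rho_0)k\ge0$. Then every point of $D$ over $\mathcal I$ with $h\le a$ is slow.

*Proof.* We treat $\rho_0<\rho_1$, the other case being its mirror image. Choose $\epsilon>0$ and $\rho_2>\rho_1$ so that $h(\rho_0)>a+\epsilon$, $h_{\rm top}>a+\epsilon$ on $[\rho_0,\rho_2]$, and $|k|<1$ at the non-slow points of this interval. Choose a $C^1$ function $f$ with $f_\rho>0$,

$$
f(\rho_0)=0,\qquad f(\rho_1)<\epsilon,\qquad h(\rho_2)+f(\rho_2)>a+\epsilon,
$$

and $f_\rho>-2k$ at the non-slow real points.

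Put $\varphi=h+f$. The part of $\{\zeta\in D:\varphi\le a+\epsilon\}$ over $[\rho_0,\rho_2]$ is compact and misses the lines $\rho=\rho_0$ and $\rho=\rho_2$. It suffices to show that it is slow. Otherwise, let $\zeta_0$ minimize $\varphi$ among its non-slow points. All nearby points with smaller $\varphi$ are slow, and so is the vertical segment below $\zeta_0$.

Suppose $\zeta_0$ is not real. Neither form $\tau\mapsto\operatorname{Re}(\mu^{\pm1}\tau)$ is a positive multiple of $d\varphi$. Indeed, at $\tau=\mathrm i$ the form for $\mu^{-1}$ has the wrong sign. The form for $\mu$ agrees with $d\varphi$ at $\tau=\mathrm i$ but not at $\tau=1$. We can thus choose $\tau_1,\tau_2$ for Lemma 4 in the half-plane $d\varphi<0$.

Suppose $\zeta_0$ is real. Then $\mu=k-\mathrm im$ with $m>0$, and we take $\tau_{1,2}=-1\pm\mathrm i(k+f_\rho/2)/m$. These satisfy $\operatorname{Re}(\mu_j\tau_j)=f_\rho/2>0$. Moreover $d\varphi\le-f_\rho/2$ on the upper half of $[\tau_1,\tau_2]$. By symmetry, Lemma 4 applies again.

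In both cases $\{\varphi<\varphi(\zeta_0)\}$ is connected near $\zeta_0$, so the new continuation agrees with the old one. Hence $\zeta_0$ is slow, a contradiction. ∎

### D. The formal solution and proof of Proposition 1

Substituting $J=p+\sum_{m\ge1}\nu^mJ_m$ and $y=1+\sum_{m\ge1}\nu^my_m$ in (3) determines $y_m$ and then $J_m$ recursively. By induction these are trigonometric polynomials with

$$
\deg y_m\le2m,\qquad\deg J_m\le2m+2. \tag{9}
$$

Let $\hat x=(\hat J,\hat y)$ be the sum of the terms of order less than $N$. Its residuals in the two equations (3) are polynomials in $\nu$ divisible by $\nu^N$. Their coefficients of $\nu^m$ have degrees at most $2m$ and $2m+2$, respectively.

With the duty cycle $u/(\hat y+u)$, the state corresponding to $\hat x$ has output $v^*$ and satisfies (1) up to $O(\omega^N)$. Variation of constants and (2) prove Proposition 1. ∎

We shall also need the estimate

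$$
x_n-\hat x=O(\nu^N)\quad\text{on compact sets of slow points.} \tag{10}
$$

The difference $\xi=x_n-\hat x$ satisfies

$$
\xi_2=-\nu\xi_1'+O(\nu^N),\qquad
y\xi_1=-\hat J\xi_2+\nu\big((y+u)\xi_2'+\hat y'\xi_2\big)+O(\nu^N).
$$

Since $y\to1$, Cauchy's estimates improve a local bound $O(\nu^m)$, with $m<N$, to $O(\nu^{m+1})$. Starting at $m=0$ gives (10).

### E. Proof of Theorem 1a)

Here $A_-<c$. By Lemma 3a), choose $\rho_R\in(\rho_+,2\rho_+)$ with $h(\rho_R)>A_-$. Choose a phase $\theta_1$ between $\theta(\rho_R)$ and $\pi$, and a closed disc $\mathcal B\subset\{y>0\}$ centered at $x_0(\theta_1)$.

Take any $\nu_n\to0$ and $x_n(\theta_1)\in\mathcal B$, and solve backward. By Lemmas 2 and 4, all phases in $(0,\theta_1)$ are slow. Lemma 3 allows us to apply Lemma 5 with $\rho_0=\rho_R$, $\rho_1=2\rho_-$ and $a=A_-$. Hence all phases in $[-\pi,0]$ are slow. Slowness is an open condition, so Lemma 2 carries the convergence on to $\theta_1-2\pi$. In particular,

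$$
x_n(\theta_1-2\pi)\to x_0(\theta_1).
$$

The sequence was arbitrary. For all small $\nu$, the backward period map is therefore defined on $\mathcal B$ and maps $\mathcal B$ into itself. Brouwer's theorem gives a periodic solution.

Apply the same argument to any sequence of these periodic solutions. Now $x_n(\theta_1)\to x_0(\theta_1)$, so the convergence is uniform over a period and every real point is slow. By (10), the periodic solutions equal $x_0+O(\nu)$. Thus $d_\omega=u/(y+u)$ is analytic and equals $d_0+O(\omega)$. It stays uniformly away from 0 and 1, and (2) gives exponential attraction. ∎

### F. Proof of Theorem 1b)

Here $A_->c$. If the statement fails, there are $\nu_n\to0$ and solutions $x_n$ on $[-\pi,\pi]$ with $y\ge0$ and $\max|J|=o(1/\nu)$. We derive a contradiction in four steps.

**Step 1: a half-disc of slow points at infinity.** By Lemmas 2 and 4, all phases in $(-\pi,0)\cup(0,\pi)$ are slow. Lemmas 3c) and 5 then show that $\{\zeta\in D:h\le c\}$ is slow over $[\rho_L,\rho_+)$.

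Put $a=c+A_+-A_-$, so that $c<a<A_+$. Choose $\rho_R\in(\rho_+,2\rho_+)$ with $h(\rho_R)>a$. By Lemmas 3a) and 5, $\{\zeta\in D:h\le a\}$ is slow over $(\rho_+,\rho_R]$.

For each $s_1<K$, this last set contains a thin rectangle $(\rho_+,\rho_++\epsilon)\times[0,s_1]$. Indeed, the reflection of $\Gamma$ approaches the line $\rho=\rho_+$ only at height $K$, and the limits of $h$ on that line are at most $c$. Both roots have positive real part on the line. Lemma 4 with $\tau_1=\tau_2=1$ therefore shows that the right side of $\mathcal R$, without its top point, is slow.

For large $\operatorname{Im}\theta$, let $\lambda_1\sim1/p$ and $\lambda_2\sim p/w$ be the roots of (4). Define

$$
\sigma=\int_\theta^{\mathrm i\infty}\lambda_1\,d\theta .
$$

Then $\sqrt\sigma$ is a local holomorphic coordinate at $e^{\mathrm i\theta}=0$, and

$$
\sigma p\to\mathrm i/2,\qquad\sigma'/\sigma\to2\mathrm i,\qquad|w|\asymp|\sigma|^{-1/2}. \tag{11}
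$$

Choose the branch on which $\operatorname{Re}\theta=\pi/2$ is the ray $\arg\sigma=\pi/2$. Then $\arg w=\pi/4-\frac12\arg\sigma+o(1)$, whereas $\arg w\to2\pi/3$ on $\Gamma$. For small $\sigma_0$, the punctured half-disc

$$
0<|\sigma|\le\sigma_0,\qquad\operatorname{Re}\sigma\ge0
$$

therefore lies below $\Gamma$ or on the right side of $\mathcal R$. There $\operatorname{Re}\sigma=c-h$, so all its points are slow.

Put $\Lambda_j=\lambda_j/\lambda_1$. Then $\Lambda_2$ is $\sigma^{-3/2}$ times a nonvanishing holomorphic function of $\sqrt\sigma$, and it is positive on $\arg\sigma=\pi/2$. After reducing $\sigma_0$, its argument $\psi$ satisfies

$$
\operatorname{Re}\sigma/|\sigma|\le\pi/2-\arg\sigma\le\psi\le1.51\pi . \tag{12}
$$

Moreover, the curve $\psi=\pi$ is $C^1$-close to the ray $\arg\sigma=-\pi/6$. It divides the half-disc into an upper part, $\psi\le\pi$, and a lower part, $\psi\ge\pi$.

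**Step 2: continuation to distance $O(\nu)$ from $\sigma=0$.** Put $\delta=\nu/|\sigma|$, and let $\hat x$ be the truncation of order $N\ge4$. In the derivation of (13), the implied constants do not depend on $N$, provided $\delta$ is below a threshold that may depend on $N$.

By (9) and (11), each of $\hat J/p$, $\hat y$, $P/p$ and $(\hat y+u)/w$ is $1+O(\delta)$. The two residuals are at most $\delta^{N-1}$ and $|p|\delta^{N-1}$. Set

$$
\xi=\big((J-\hat J)/p,\ y-\hat y\big),\qquad\chi=w/p^2 .
$$

For $\|\xi\|\le1$, Taylor expansion of (3) gives

$$
\nu\xi'=\frac pw\left[\begin{pmatrix}0&-\chi\\ \alpha_1&\alpha_2\end{pmatrix}\xi
+\begin{pmatrix}\chi\,O(\delta^{N-1})\\ O(\|\xi\|^2+\delta^{N-1})\end{pmatrix}\right]+O(\nu\|\xi\|).
$$

Here $\chi$ is small, $\alpha_j=1+O(\delta)$, and $\chi,\alpha_1,\alpha_2$ have bounded $\theta$-derivatives.

The displayed matrix has left eigenvectors $(1,O(\chi))$ and $(1+O(|\chi|+\delta),1)$, analytic in $(\chi,\alpha_1,\alpha_2)$. Let $S$ have these rows, so that $S$, $S^{-1}$ and $S'$ are bounded. For $\eta=S\xi$ we obtain

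$$
\nu\eta_j'=\lambda_j\big[(1+O(\delta))\eta_j+O(\|\eta\|^2+\delta^{N-1})\big]+O(\nu\|\eta\|).
$$

Since $\nu=O(\delta|\lambda_j|)$, there is $\beta>0$, independent of $N$, such that

$$
\Big|\frac{\nu}{\eta_j}\frac{d\eta_j}{d\sigma}+\Lambda_j\Big|\le\frac\beta2\,\delta|\Lambda_j|
\quad\text{whenever}\quad\delta^{N-2}\le|\eta_j|=\|\eta\|_\infty\le\delta . \tag{13}
$$

Fix $N\ge4$ with $N-2>6\beta$. Then fix $X_0\ge4\beta$ so large that (13) and $(3\delta)^{N-2}\le\delta$ hold for $\delta\le1/X_0$. Consider

$$
\Omega=\{X_0\nu\le\operatorname{Re}\sigma\le\sigma_0/4,\ |\operatorname{Im}\sigma|\le\sigma_0/2\}.
$$

We reach each point of $\Omega$ along a path

$$
d\sigma/dt=\mp\mathrm i-\beta\delta
$$

starting on $\operatorname{Im}\sigma=\pm\sigma_0/2$. Upper signs are used in the upper part and lower signs in the lower part. Since $\beta\delta\le1/4$, the backward path stays in its own part and in $X_0\nu\le\operatorname{Re}\sigma\le\sigma_0/2$. The starting points thus lie in a fixed compact slow set, where $\eta=O(\nu^N)$ by (10).

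Let $\vartheta=\arctan(\beta\delta)$. By (12), $\psi\ge2\vartheta$, and in either part

$$
\operatorname{Re}\Big(\Lambda_2\frac{d\sigma}{dt}\Big)
=\pm|\Lambda_2|\frac{\sin(\psi\mp\vartheta)}{\cos\vartheta}\ge\beta\delta|\Lambda_2| .
$$

Under the condition in (13), $d\log|\eta_j|/dt$ is therefore at most $0$ for $j=2$, and at most $2\beta/|\sigma|$ for $j=1$.

Put $\ell=2\operatorname{Re}\sigma\pm\operatorname{Im}\sigma$. Along the paths, $|\sigma|\le\ell\le3|\sigma|$ and $d\ell/dt\le-1$. The barrier $\Psi=(3\nu/\ell)^{N-2}$ thus satisfies

$$
\delta^{N-2}\le\Psi\le\delta,\qquad\frac{d\log\Psi}{dt}\ge\frac{N-2}{3|\sigma|}>\frac{2\beta}{|\sigma|}.
$$

Initially $\|\eta\|_\infty<\Psi$, and these inequalities exclude a first point of equality.

The paths foliate each part, so they give holomorphic continuations to both parts of $\Omega$. Near the outer end of the dividing curve, both agree with the continuation of Step 1. By the identity theorem they agree along the whole curve. Hence $x_n$ is holomorphic on $\Omega$, with

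$$
J/p=1+\nu J_1/p+O(\delta^2),\qquad y=1+O(\delta). \tag{14}
$$

**Step 3: the inner equation.** Put $X=\sigma/\nu$. By (14) and Montel's theorem, along a subsequence $J/p\to W(X)$ and $y\to Y(X)$ locally uniformly in $\operatorname{Re}X>X_0$. By (9), $\sigma J_1/p$ has a finite limit $a_1$ as $\sigma\to0$. Thus

$$
W=1+a_1/X+O(|X|^{-2})\quad\text{throughout }\operatorname{Re}X>X_0 . \tag{15}
$$

By (11), $\nu p\to\mathrm i/(2X)$ and $d/d\theta\to2\mathrm iX\,d/dX$. The first equation of (3) gives $Y=1+W_X-W/X$. The second, divided by $p$, gives $WY=1$. Therefore

$$
W-1+\tfrac12(W^2)_X=W^2/X . \tag{16}
$$

**Step 4: no solution of (16) satisfies (15).** By (15) and Laplace inversion, $W-1$ is the Laplace transform of a continuous function $\phi$ on $[0,\infty)$ of at most exponential growth. Equation (16) becomes

$$
(1-t)\phi(t)=1+\frac t2(\phi*\phi)(t)+\int_0^t\big(2\phi+\phi*\phi\big)(\tau)\,d\tau,\qquad t\ge0. \tag{17}
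$$

By Gronwall's inequality, (17) has at most one continuous solution on $[0,1)$. Its coefficients are real, so $\phi$ is real there. Also $\phi(0)=1$, and at a first zero of $\phi$ in $(0,1)$ the right side would be at least 1. Hence $\phi>0$ on $[0,1)$.

At $t=1$ the left side of (17) is 0 and the right side is at least 1. This contradiction proves Theorem 1b). ∎

## References

[1] D. Cao, S. Jiang, X. Yu and F. Z. Peng, "Low-cost semi-Z-source inverter for single-phase photovoltaic systems," *IEEE Trans. Power Electron.*, vol. 26, 2011.

[2] H. Haimovich, R. H. Middleton and L. De Nicoló, "Large-signal stability conditions for semi-quasi-Z-source inverters: switched and averaged models," arXiv preprint, June 2013.

[3] L. De Nicoló, H. Haimovich and R. H. Middleton, "Ideal switched-model dynamic stability conditions for semi-quasi-Z-source inverters," *Automatica*, vol. 63, pp. 47–59, 2016.

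[4] J. L. Mancilla-Aguilar, H. Haimovich and R. A. García, "Global stability results for switched systems based on weak Lyapunov functions," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[5] S. Devasia, D. Chen and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Automat. Control*, vol. 41, 1996.

[6] J. M. Olm, X. Ros-Oton and Y. B. Shtessel, "Stable inversion of Abel equations: application to tracking control in DC–DC nonminimum phase boost converters," *Automatica*, vol. 47, 2011.

[7] K. Tatkare, U. Topcu and B. Johnson, "Learning higher order DC-DC converter control from inversion," arXiv:2609.40056, 2026.

[8] M. A. Shishkova, "Examination of a system of differential equations with a small parameter in the highest derivatives," *Dokl. Akad. Nauk SSSR*, vol. 209, 1973.

[9] A. I. Neishtadt, "Persistence of stability loss for dynamical bifurcations I, II," *Differential Equations*, vols. 23 and 24, 1987 and 1988.

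[10] A. Neishtadt, "On maximal delay of stability loss for dynamical bifurcations," arXiv:2606.07662, 2026.

[11] J.-L. Callot, "Champs lents-rapides complexes à une dimension lente," *Ann. Sci. École Norm. Sup.*, vol. 26, 1993.

[12] E. Benoît, "Bifurcation delay – the case of the sequence: stable focus – unstable focus – unstable node," arXiv:0901.2883, 2009.

[13] M. D. Kruskal and H. Segur, "Asymptotics beyond all orders in a model of crystal growth," *Stud. Appl. Math.*, vol. 85, 1991.

[14] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.
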